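# A Short Proof of the Truncation Bias of Variational Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational resampling (VR) turns $N$ weighted particles into $M$ unweighted ones by assigning offspring greedily. Finke et al. (2026) showed that VR has a truncation bias: with a probability that they bound explicitly, at least a prescribed fraction of the offspring lie where the potential function is above a threshold. In this paper, we prove that bound by a pigeonhole argument applied to one iteration of the algorithm, followed by Markov's inequality. The final offspring counts are never computed. The proof therefore needs neither the inverse function nor the random cut-off on which the original proof is built. It also removes the assumption that the potentials are continuously distributed and gives an explicit range of thresholds.

## 1 INTRODUCTION

Sequential Monte Carlo methods rely on resampling to direct computation towards particles with large weights. *Variational resampling (VR)*, due to Kviman et al. (2024), does this deterministically by minimising a Kullback–Leibler (KL) divergence. The main result of Finke et al. (2026, Proposition 2) shows that VR thereby cuts off the part of the state space where the weights are small. This work gives a simpler proof of that result.

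**Sampling–importance resampling.** Let $\mu$ be a probability measure on $\mathsf X=\mathbb R^D$, and let $G\colon\mathsf X\to(0,\infty)$ be a *potential* function with $\mu(G^2)<\infty$, where $\mu(f):=\int f\,\mathrm d\mu$. The target is $\pi(\mathrm dx):=G(x)\mu(\mathrm dx)/\mathcal Z$, with $\mathcal Z:=\mu(G)$. Write $[N]:=\{1,\dots,N\}$.

Draw particles $X^1,\dots,X^N$ independently from $\mu$ and give them the weights $W^n:=G(X^n)/\sum_{l=1}^NG(X^l)$. A resampling scheme selects ancestors $A^1,\dots,A^M\in[N]$, and $\pi$ is then approximated by

$$\tilde\pi^M:=\frac1M\sum_{m=1}^M\delta_{\widetilde X^m},\qquad \widetilde X^m:=X^{A^m}.$$

**Variational resampling.** A particle with weight $u>0$ and $k\ge0$ offspring so far has the *score*

$$C_u(k):=\frac{k^k\,u}{(k+1)^{k+1}},\qquad 0^0:=1.$$

VR always gives the next offspring to a particle with the highest score.

> **Algorithm 1 (VR – Kviman et al. 2024).** Start from $K^1=\dots=K^N=0$. For $m=1,\dots,M$,
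>
> 1. choose $A^m\in\arg\max_{n\in[N]}C_{W^n}(K^n)$, resolving ties by any measurable rule;
> 2. increase $K^{A^m}$ by one.

The same rule is known in the theory of apportionment, where particles are parties and offspring are seats. There it is called the *identric-mean divisor method* (Agnew, 2008; see also Charman, 2017). Reitzig and Wild (2017, Lemmas 2, 4 and 5), building on Cheng and Eppstein (2014), give deterministic bounds on the last winning score for methods of this kind. Like Finke et al. (2026), they proceed by inverting the score. We know of no proof of the finite-sample bound (2) below other than the original one.

**Contributions.** This work makes two contributions.

1. We prove Proposition 2 and Corollary 1 of Finke et al. (2026), with the same constants, by an argument in which the whole analysis of VR is one chain of inequalities, (5).
2. The same proof allows tied potentials, covers every threshold satisfying the mean condition $\nu(\beta)>\alpha M/N$ of that proposition, and makes its constant $\beta_0$ explicit.

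The tools are classical. The pigeonhole step adapts the usual argument that the Jefferson–D'Hondt method gives each party at least its lower quota (see Balinski and Young, 2001, for this property). The second-moment step is the standard proof of the inequality of Cantelli (1928). The variables $L^n$ below, the lower bound in (3), and the use of a second-moment bound on $\sum_nL^n$ come from Finke et al. (2026). We prove each of these estimates where it is needed.

## 2 BIAS OF VARIATIONAL RESAMPLING

### 2.1 Motivating example

Take three particles with potentials $12$, $9$ and $1/2$. Scores are linear in the weights, so we may compute them from the potentials.

While the first particle has fewer than three offspring, its score is $12$, $3$ or $16/9$. While the second has fewer than two, its score is $9$ or $9/4$. Before each of the first five iterations, at most four offspring exist, so at least one of these two particles is still short of its quota. The winning score thus exceeds $1$, and the third particle cannot win.

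This reasoning does not ask which particle wins or how the offspring are finally shared. The general proof is the same, with quotas chosen to suit the threshold.

### 2.2 Truncation bias

For a threshold $\beta>0$, let $\{G\ge\beta\}:=\{x\in\mathsf X\mid G(x)\ge\beta\}$. Define the *quota* of particle $n$, which is a non-negative integer, and its moments by

$$L^n:=\left\lfloor\frac{G(X^n)}{\beta\mathrm e}-1\right\rfloor\mathbb I_{\{G\ge2\beta\mathrm e\}}(X^n),\qquad\nu(\beta):=\mathbb E[L^1],\qquad\sigma^2(\beta):=\operatorname{var}[L^1].\tag{1}$$

The following result, proved in Appendix A, contains Proposition 2 of Finke et al. (2026).

**Proposition 1.** *Let $N,M\in\mathbb N$ and $\alpha\in(0,1]$. Let $X^1,\dots,X^N$ be independent with law $\mu$, and let Algorithm 1 generate the ancestors.*

1. *For every $\beta>0$, we have $\sigma^2(\beta)<\infty$ and $\nu(\beta)>\mathcal Z/(\beta\mathrm e)-2$. In particular, $\nu(\beta)>\alpha M/N$ whenever*
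$$0<\beta\le\beta_0:=\frac{\mathcal Z}{\mathrm e\,(2+\alpha M/N)}.$$
2. *For every $\beta>0$ with $\nu(\beta)>\alpha M/N$,*
$$\mathbb P\big(\tilde\pi^M(\{G\ge\beta\})\ge\alpha\big)\ge\frac1{1+\frac{\sigma^2(\beta)}N\left(\nu(\beta)-\frac{\alpha M}N\right)^{-2}}.\tag{2}$$

Since $\beta_0$ depends on $M$ and $N$ only through their ratio, we also recover Corollary 1 of Finke et al. (2026).

**Corollary 1.** *In the setting of Proposition 1, suppose that $M\le cN$ for some $c>0$ and all large $N$. Then, for all $0<\beta\le\mathcal Z/[\mathrm e(2+\alpha c)]$,*

$$\lim_{N\to\infty}\mathbb P\big(\tilde\pi^M(\{G\ge\beta\})\ge\alpha\big)=1.$$

*Proof.* By Part 1, $\nu(\beta)-\alpha M/N\ge\nu(\beta)-\alpha c>0$ for all large $N$. Neither $\nu(\beta)$ nor $\sigma^2(\beta)$ depends on $N$, so the right-hand side of (2) tends to $1$. □

For instance, the Gaussian example of Finke et al. (2026) has $\mu=\mathrm N(0,5)$ and $G(x)=\exp(-2x^2/5)$, so that $\pi=\mathrm N(0,1)$ and $\mathcal Z=1/\sqrt5$. For $M=N$ and $\alpha=1$, we obtain $\beta_0=1/(3\sqrt5\,\mathrm e)$. Hence, with probability tending to $1$, all resampled particles lie in $[-2.7,2.7]$.

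### 2.3 Relation to the original proof

Before it reaches the sum $\sum_nL^n$, the proof of Finke et al. (2026) takes five steps. It

1. inverts $C_u$ as a strictly decreasing function of a real variable, and bounds $\lfloor C_u^{-1}\rfloor$ in a separate lemma;
2. excludes ties through the continuity assumption;
3. defines a random cut-off $\gamma$ as the solution of a maximisation problem;
4. expresses all the final offspring counts through $C_u^{-1}(\gamma)$;
5. replaces $\gamma$ by $\beta$ in a chain of comparisons between events.

The pigeonhole step replaces all five, and it does not even use the monotonicity of the scores. The two proofs share only the inequality $(1+1/k)^k\le\mathrm e$ and the moment estimates for the quotas. These account for the constant $\mathrm e$ in (1) and for the form of (2).

Steps 4 and 5 also need corrections as printed (Appendix B). Neither issue arises in the present proof.

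## 3 CONCLUSION

The truncation bias of VR follows from a counting fact: until $\sum_nL^n$ offspring have been assigned, some particle is below its quota, and that particle outscores every particle whose potential is less than $\beta$. The proof uses only that the scores are linear in the weight and satisfy (3). Proposition 1 therefore holds for every greedy scheme with these two properties.

## References

Agnew, R. A. (2008). Optimal congressional apportionment. *The American Mathematical Monthly*, 115(4):297–303.

Balinski, M. L. and Young, H. P. (2001). *Fair Representation: Meeting the Ideal of One Man, One Vote*. Brookings Institution Press, 2nd edition.

Cantelli, F. P. (1928). Sui confini della probabilità. In *Atti del Congresso Internazionale dei Matematici, Bologna*, volume 6, pages 47–59.

Charman, A. E. (2017). The census and the second law: An entropic approach to optimal apportionment for the U.S. House of Representatives. arXiv:1712.09440.

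Cheng, Z. and Eppstein, D. (2014). Linear-time algorithms for proportional apportionment. In *International Symposium on Algorithms and Computation*. Springer. arXiv:1409.2603.

Finke, A., Kviman, O., Branchini, N., and Elvira, V. (2026). On the bias of variational resampling. In *International Conference on Artificial Intelligence and Statistics*, PMLR 300:5185–5193.

Kviman, O., Branchini, N., Elvira, V., and Lagergren, J. (2024). Variational resampling. In *International Conference on Artificial Intelligence and Statistics*, PMLR 238:3286–3294.

Reitzig, R. and Wild, S. (2017). A practical and worst-case efficient algorithm for divisor methods of apportionment. arXiv:1504.06475.

## Supplementary Materials

## A PROOFS

*Proof (of Proposition 1).* We have $C_u(0)=u$. For $k\ge1$, we have $C_u(k)=u/[(k+1)(1+1/k)^k]$ and $1\le(1+1/k)^k\le\mathrm e$. Hence, for all integers $k\ge0$,

$$\frac u{\mathrm e(k+1)}\le C_u(k)\le u.\tag{3}$$

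Moreover, whether the indicator in (1) equals $0$ or $1$,

$$\frac{G(X^n)}{\beta\mathrm e}-2<L^n\le\frac{G(X^n)}{\beta\mathrm e}.\tag{4}$$

Since $\mu(G)=\mathcal Z$ and $\mu(G^2)<\infty$, Part 1 follows from (4). For Part 2, put $S:=\sum_{n=1}^NL^n$.

*Pigeonhole step.* Fix the particles and let $1\le m\le\min\{M,S\}$. At the start of iteration $m$, the counts $K^1,\dots,K^N$ sum to $m-1<S$, so $K^n+1\le L^n$ for some $n$. Scores are linear in the weights, so $A^m$ maximises $C_{G(X^l)}(K^l)$ over $l\in[N]$. Together with (3) and (4), this gives

$$G(\widetilde X^m)\;\ge\;C_{G(\widetilde X^m)}(K^{A^m})\;\ge\;C_{G(X^n)}(K^n)\;\ge\;\frac{G(X^n)}{\mathrm eL^n}\;\ge\;\beta.\tag{5}$$

Thus the first $\min\{M,S\}$ resampled particles lie in $\{G\ge\beta\}$. As $\alpha\le1$, the event $S\ge\alpha M$ implies $\tilde\pi^M(\{G\ge\beta\})\ge\alpha$.

*Second-moment step.* Put $d:=\mathbb E[S]-\alpha M=N\nu(\beta)-\alpha M>0$ and $v:=\operatorname{var}[S]=N\sigma^2(\beta)$. If $S<\alpha M$, then $v+d(\mathbb E[S]-S)>v+d^2$. Markov's inequality therefore gives

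$$\mathbb P(S<\alpha M)\le\frac{\mathbb E\big[(v+d(\mathbb E[S]-S))^2\big]}{(v+d^2)^2}=\frac{v^2+d^2v}{(v+d^2)^2}=\frac v{v+d^2}.$$

Hence $\mathbb P(S\ge\alpha M)\ge1/(1+v/d^2)$, which is the right-hand side of (2). □

## B FURTHER DETAILS ON THE ORIGINAL STATEMENT AND PROOF

Nothing in this appendix is used in the proofs above.

**The range of thresholds.** Finke et al. (2026) assert (2) for all $\beta$ below an unspecified $\beta_0$, which may depend on $N$ and $M$. Read literally, that assertion has a proof which does not involve VR.

Fix $N$ and $M$, and let $\beta\to0$. Under any resampling scheme, the left-hand side of (2) is at least $\mu(\{G\ge\beta\})^N$, which tends to $1$. By (4), $|\beta\mathrm eL^1-G(X^1)|\le2\beta\mathrm e$, so $\beta\mathrm e\,\nu(\beta)\to\mathcal Z$ and $(\beta\mathrm e)^2\sigma^2(\beta)\to\operatorname{var}[G(X^1)]$. The right-hand side of (2) thus tends to

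$$\left(1+\frac{\operatorname{var}[G(X^1)]}{N\mathcal Z^2}\right)^{-1},$$

which is less than $1$ when $G(X^1)$ is continuously distributed. So (2) holds for all sufficiently small $\beta$.

This argument gives no threshold that is uniform in $N$, and so it does not yield Corollary 1. For this reason, Proposition 1 establishes (2) on the whole range $\nu(\beta)>\alpha M/N$, which is also the range the original proof addresses.

**The offspring counts.** With $U^n:=G(X^n)$, the original proof sets

$$\gamma:=\max\Big\{\gamma'>0\;\Big|\;\sum_{n=1}^N\lfloor C_{U^n}^{-1}(\gamma')\rfloor\ge M\Big\}$$

and uses $K^n=\lfloor C_{U^n}^{-1}(\gamma)\rfloor$ for the final counts. This formula leaves out the score at $k=0$. For $N=M=2$ and $(U^1,U^2)=(2,1)$, it gives $\gamma=8/27$ and the counts $(2,0)$, whereas Algorithm 1 returns $(1,1)$.

**The comparison of $\gamma$ with $\beta$.** Display (5) of Finke et al. (2026) intersects with the event $\{\gamma\le\beta\}$ and then drops that event while continuing to bound from below. For $\alpha=1$, its third line is at most $\mathbb P(\gamma\le\beta)$ and its fourth line equals $\mathbb P(\gamma\ge\beta)$. For continuously distributed potentials in the setting of Corollary 1, these tend to $0$ and $1$, respectively, so that inequality fails.

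Both steps can be repaired, by counting the score at $k=0$ and by treating the event $\{\gamma>\beta\}$ separately. As Proposition 1 shows, the result itself is correct.
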